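# Networks That Remember Their Initialization Remember Their First Training Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Examples seen early in training appear to be forgotten, and random sampling has been proposed as the cause. We show that a network cannot forget these examples while it remembers its random initialization. For wide fully connected networks of any depth, in an explicit range of learning rates, we give an efficient membership inference attack that uses the initialization and one bit per output weight. It identifies each of the first polynomially many examples with vanishing error whenever those bits are correlated with the initial weights, *no matter what training comes afterwards*. We then prove that SGD with weight decay preserves this correlation forever in two-layer networks on orthogonally separable data, although every step uses a fresh sample. On a simple task the expected order of risk is reversed: the last example is safe and losses reveal nothing, yet the first examples stay exposed for all time.

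## 1 Introduction

Large models see many of their training examples only once, often long before release. Jagielski et al. [1] asked whether this protects those examples. They weighed two hypotheses: early examples leave lasting traces because they shape the optimizer's first decisions, or later updates wash those traces out. Their measurements favored the second. They supported it with a theorem that random sampling causes forgetting in Gaussian mean estimation. Their evidence that non-convexity can prevent forgetting was a hand-built $k$-means instance. They left open whether non-convexity yields attacks on realistic tasks, and expected their trends to survive stronger attacks.

In this paper we prove the first hypothesis for randomly initialized neural networks. An early gradient step is, in effect, a small change to the initialization. Later training sees only the sum of the two and has too little information to separate them. If it preserves part of the initialization, it must preserve the same part of the example. An attacker who knows the initialization and holds a candidate example *can* separate them.

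Our main result, Theorem 1, makes this an asymptotic identity. We construct a score that is close to $0$ on non-members. On early members it is close to the *overlap* between the released output weights and their initial values. The identity holds at every depth, with all layers trained, and for every way of continuing training: any optimizer, any new data, any duration, followed by any pruning, quantization or noise. The examples are ordinary samples rather than crafted canaries. The overlap is observable, so it certifies a failure to forget without any retraining.

We then show that the overlap can last forever (Theorem 2). Our setting has fresh samples, weight decay and unlimited time, all of which should favor forgetting. On one such task, loss-based measurements would correctly report that nothing is left in the predictions (Theorem 3), while the signs of the output weights still expose the first examples.

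## 2 Background and Related Work

### 2.1 Forgetting and Privacy

For convex losses with added noise, later iterations provably protect earlier examples [2, 3, 4]. For non-convex training, known failures use a loss or gradients designed by the adversary [5, 6], or a tampered initial model [7]. We use standard losses, an honest Gaussian initialization and typical examples. We know of no earlier proof of permanent, near-perfect membership inference under these conditions.

Kuditipudi et al. [8] find empirically that language models retain aggregate traces of their data order. Ebrahimpour Boroojeny et al. [9] show that data introduced early and then kept in the training mixture is harder to unlearn, and bound the parameter displacement in a two-layer linear model. Our examples are seen once, and we identify them individually.

### 2.2 Attacks and Initialization

Knowing the initialization helps attacks in experiments [10, 11], and permits reconstruction in the infinite-width kernel regime [12]. These results concern a specified training procedure. Closer in spirit is the tracing attack of Dwork et al. [13], which succeeds against every accurate release of a mean. In our result, correlation with the initialization takes the place of accuracy.

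Such correlation is common. Sakai and Ichikawa [14] report that most weights keep their initial signs during training, and bound the number of sign flips. Das et al. [15] study when networks forget their initialization. We determine what this memory implies about individual examples.

## 3 Memory of the Initialization

### 3.1 Defining the Setting

**Network.** There are $L\ge1$ hidden layers of width $m$. We fix $L$ and let $m\to\infty$. Inputs are unit vectors in $\mathbb R^d$ with $d\le m$. For $\theta=(W_1,\dots,W_L,a)$, put
$$h_0=x,\qquad g_l=W_lh_{l-1},\qquad h_l=\sigma(g_l)/\sqrt m,\qquad F_x(\theta)=\langle a,\sigma(g_L)\rangle .$$
The output is $f_\theta(x)=F_x(\theta)/m$, which is the usual feature-learning scaling [16]. The activation $\sigma$ is smooth, and its derivatives of each positive order are bounded. We assume that $\sigma(\xi)$ is not a polynomial plus a linear combination of $\sigma'(\xi)$, $\xi\sigma'(\xi)$ and $\sigma''(\xi)$. Comparing behavior at $\pm\infty$ shows that tanh, GELU and softplus qualify.

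**Training.** The initialization $\theta^0$ has the standard Gaussian law $\gamma$. SGD with a fixed weight decay $\lambda\ge0$ is
$$\theta^i=(1-\lambda\eta_i)\theta^{i-1}-\eta_i\,\ell'\big(f_{\theta^{i-1}}(x_i),y_i\big)\nabla F_{x_i}(\theta^{i-1}).$$
Labels lie in a finite set, and each $\ell(\cdot,y)$ is $C^2$. The first $N$ steps use $\eta_i=\eta$. We write $J=m\eta^2$, which is the order of the squared length of one gradient step.

**Membership game.** Fix any $N$ examples, a position $t\le N$, a label $y$ with $r=-\ell'(0,y)\neq0$, and an input distribution $P$. Draw a candidate $x\sim P$. In the IN case, $(x,y)$ replaces the $t$-th example. In the OUT case it is not used.

**Definition 3.1.** A *continuation* is any randomized map from $\theta^N$ to a vector $s\in[-1,1]^m$, with randomness independent of $(\theta^0,x)$.

For example, a continuation may train until step $T$ and output $s_j=\operatorname{sign}(a_j^T)$. It may know $P$, the other examples and our attack.

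**Definition 3.2.** Fix $q\in[0,1)$ and $\alpha\in(0,1/4]$. We call $P$ *$H$-spread* if independent $x,x'\sim P$ satisfy $\Pr(|\langle x,x'\rangle-q|>m^{-\alpha})\le e^{-H}$.

For instance, a fixed class mean plus orthogonal spherical noise has $H=\Omega(dm^{-2\alpha})$ when $d\gg m^{2\alpha}$.

### 3.2 Measuring Overlap and Membership

The attacker knows $\theta^0$, sees $s$, and draws $\lceil m^\alpha\rceil$ reference inputs from $P$. It needs neither $t$ nor the other training examples.

Let $w_j$ be the rows of $W_L$, let $h=h_{L-1}(x)$, and let $\mu$ be the average of $h_{L-1}$ over the references. Put
$$\xi_j=\langle w_j,h\rangle,\qquad p_j=\langle w_j,\mu\rangle .$$
At initialization, $\xi_j$ given $p_j$ is approximately $\mathcal N(p_j,\nu^2)$. To define $\nu$, start from $(K_1,K_0)=(1,q)$ and apply $L-1$ times the map
$$(K_1,K_0)\mapsto\big(\mathbb E\,\sigma(G)^2,\ \mathbb E\,\sigma(G)\sigma(G')\big),$$
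where $G,G'$ are centered Gaussians with variance $K_1$ and covariance $K_0$. This map preserves $K_1>K_0\ge0$. Set $\nu^2=K_1-K_0$.

Let $k=2+\lceil2/\alpha\rceil$. In $L^2(\mathcal N(p,\nu^2))$, let $\sigma_p$ be the component of $\sigma$ orthogonal to
$$\sigma',\quad \xi\sigma',\quad \sigma'',\quad 1,\ \xi,\ \dots,\ \xi^{k-1}. \tag{1}$$
It is nonzero by our assumption on $\sigma$. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$, and put
$$\psi(p,\xi)=\chi(p)\,\sigma_p(\xi)/\|\sigma_p\|^2 .$$
Thus $\psi(p,\cdot)$ is orthogonal to the functions (1) and has inner product $\chi(p)$ with $\sigma$. It is smooth, and its derivatives have polynomial growth.

Finally, fix a weight $\beta$ that is either identically $1$ or smooth with compact support. Put $b(a)=a\beta(a)-\beta'(a)$.

**Definition 3.3.** With $a_j,p_j,\xi_j$ evaluated at $\theta^0$, the *overlap* and the *score* are
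$$\rho=\frac1m\sum_j s_j\,b(a_j)\chi(p_j),\qquad S=\frac1{\eta rm}\sum_j s_j\,\beta(a_j)\psi(p_j,\xi_j).$$

For $\beta=1$ and a wide cutoff $\chi$, the overlap is essentially $\frac1m\sum_js_ja_j^0$. Computing it does not involve the candidate. Both quantities require only forward passes through the initial network.

## 4 Early Examples Are Not Forgotten

### 4.1 Overlap Implies Leakage

**Theorem 1.** *There is $c=c(L)>0$ with the following property. Let $P$ be $H$-spread, and suppose that*
$$J\to\infty,\qquad J+\log m=o(H),\qquad J,N\le m^c. \tag{2}$$
*Then $S-\rho\to0$ in the IN case and $S\to0$ in the OUT case. Both limits hold in probability, uniformly over the other examples, the position $t\le N$, and all continuations.*

Whenever $|\rho|$ is bounded away from zero, the test $S/\rho>1/2$ therefore has vanishing false positive and false negative rates.

For intuition, suppose an example added a vector $v\sim\mathcal N(0,\eta^2I)$ to $\theta^0$. Then $\mathbb E[v\mid\theta^0+v]=\eta^2\,\mathbb E[\theta^0\mid\theta^0+v]$, so no function of the sum could keep one term and discard the other. A real gradient is far from Gaussian: it depends on $\theta^0$, couples all layers, and varies with only $d$ input coordinates. Appendix A shows that the component selected by $\psi$ obeys the same relation nonetheless.

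Neither side of the window $1\ll J\ll H$ can be removed. Below it, noise can hide the step. Above it, a continuation can find the example and undo the step.

**Proposition 1.** *Let $J,N\le m^c$. If $J\to0$, some continuation has overlap bounded away from zero (for $\beta=1$) while every attack has vanishing advantage. If $\log m\ll H\ll J$, the same is true for some network, loss and $H$-spread distribution.*

For any task, the overlap survives any constant amount of training time $\sum_i\eta_i$. This is the time scale on which the weights move by order one.

**Corollary 1.** *Assume (2), $\sigma=\tanh$ and $|\ell'|\le1$. Continue SGD to step $T$ on any data independent of $(\theta^0,x)$, with $\eta_i\le\eta$ and $\sum_{i\le T}\eta_i$ bounded by a constant. For a suitable $\beta$ and $s=\operatorname{sign}(a^T)$, the test $S>1/4$ has vanishing error.*

### 4.2 Random Sampling Does Not Erase the Overlap

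We now remove the limit on time. A task with labels $\pm1$ is *orthogonally separable* [17] with margin $\tau>0$ if $yy'\langle x,x'\rangle\ge\tau$ for any two of its examples.

**Theorem 2.** *Take $L=1$, $\sigma=\tanh$ and the logistic loss. At every step, draw a fresh example from an orthogonally separable task with fixed margin $\tau$ and $H$-spread class distributions. Assume (2). After step $N$, use any deterministic step sizes $\eta_i\in(0,\eta]$ with $\sum_i\eta_i=\infty$.*

*There is $\lambda_0(\tau)>0$ such that, for each $\lambda\in(0,\lambda_0]$ and a suitable $\beta$, with probability $1-o(1)$ the overlap of $\operatorname{sign}(a^T)$ is at least $1/2$ for all $T$ simultaneously. Hence the test $S>1/4$ distinguishes the $t$-th example from a fresh example of the same class with error $o(1)$, uniformly over $t\le N$ and $T\ge N$.*

The theorem allows a constant learning rate, as in the mean estimation result of [1]. There, the divergence between the two cases decays at least as fast as the reciprocal of the number of later steps. Here the two cases remain almost perfectly distinguishable.

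### 4.3 The First Examples Can Be Less Safe Than the Last

Consider the task $yx=\sqrt q\,e_1+\sqrt{1-q}\,v$, where $1/2<q<1$ and $v$ is a uniform unit vector orthogonal to $e_1$, independent of $y$. Its margin is $2q-1$. Theorem 2 applies, for instance, with $\alpha=c/5$, $d=\lceil m^{4\alpha}\rceil$, $J=m^\alpha$ and $N=\lfloor m^c\rfloor$, so that $N\gg d$.

To model finite precision, we add Gaussian noise of any standard deviation $\delta_0\in(0,1/\log m]$ to the released weights.

**Theorem 3.** *Apply Theorem 2 to this task with $\eta_i\to0$ and $d\ge1+24/\lambda^3$. The attack on the first $N$ examples still has error $o(1)$, uniformly in $T$. However, for each fixed large $m$, as $T\to\infty$:*

1. *The largest difference between the losses of $\theta^T$ on two examples tends to zero in probability.*
2. *Every attack that sees only the release and the candidate has vanishing advantage on each training example.*
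3. *Every attack has vanishing advantage on the last example, even given $\theta^0$ and all other examples.*

Non-convexity is essential here. If the first layer is frozen, the objective is strongly convex, and the same schedule converges to a minimizer that does not depend on the samples.

## 5 Conclusion

Time and random sampling do not by themselves protect early examples. In the regime we study, a continuation that protects them from an attacker who knows the initialization must also destroy the overlap.

**Auditing with the overlap.** Loss-based measurements can report complete forgetting while the weights permit near-perfect membership inference. Comparing released and initial weights is an inexpensive additional check.

**Protecting the initialization.** In Theorem 3, keeping the initialization secret removes the leakage. Publishing a random seed or a step-zero checkpoint can therefore have a privacy cost.

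**Limitations.** Our results are asymptotic, with a small exponent $c$ and large constants, and we have not tested the attack at practical sizes. Theorem 1 requires smooth activations, spread inputs, and plain SGD during the first $N$ steps. We prove permanence only for two-layer networks on orthogonally separable tasks. Elsewhere, beyond the horizon of Corollary 1, the overlap has to be measured.

## References

[1] M. Jagielski et al. Measuring forgetting of memorized training examples. arXiv:2207.00099.

[2] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[3] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.

[4] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.

[5] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024.

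[6] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025.

[7] S. Feng, F. Tramèr. Privacy backdoors: stealing data with corrupted pretrained models. ICML 2024.

[8] R. Kuditipudi et al. Blackbox model provenance via palimpsestic membership inference. arXiv:2510.19796.

[9] A. Ebrahimpour Boroojeny, Y. Wang, V. Chandrasekaran. Early memories don't fade easily. arXiv:2612.29954.

[10] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? NeurIPS 2020.

[11] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P 2022.

[12] N. Loo et al. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR 2024.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

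[14] A. Sakai, Y. Ichikawa. Sign lock-in. arXiv:2602.17063.

[15] M. Das et al. Do deep networks forget initialization? arXiv:2605.29152.

[16] G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML 2021.

[17] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR 2021.

[18] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. NeurIPS 2020.

[19] R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal., 1974.

[20] M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.

## A Proof of Theorem 1

We move the example's step into the initialization, compute the resulting likelihood, and bound a second moment by removing two neurons. The derivative estimates resemble those of [18]. The change of variables is the finite-dimensional case of [19], and the last step is a cavity argument [20].

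Constants $C$ do not depend on $m$. We write $A\lesssim B$ if $A\le m^{C'c}B$ for large $m$, with $C'$ depending only on $L$. We choose $c$ so small that the finitely many such factors below are at most $m^{1/20}$. In particular $N\lesssim1$ and $\eta\lesssim m^{-1/2}$. "With high probability" means with probability $1-o(1)$.

Put $\varepsilon=\eta r$, and let $|\cdot|$ denote the Euclidean norm. Define
$$\|\theta\|_\circ=\max\{|a|,\|W_1\|_{\rm op},\dots,\|W_L\|_{\rm op}\}\le|\theta|,\qquad \Omega_R=\{\|\theta\|_\circ\le R\sqrt m\}.$$
The standard bound on Gaussian matrices gives $\gamma(\Omega_{2.5}^c)\le e^{-\Omega(m)}$. On $\Omega_4$, induction over the layers gives
$$|g_l|\le C\sqrt m,\qquad |Dg_l[z]|\le C\|z\|_\circ,\qquad |DF_x[z]|\le C\sqrt m\,\|z\|_\circ. \tag{3}$$
For a $C^1$ vector field, let $\|v\|_*=\sup|v|+\sup\|Dv\|_{\rm HS}$. We call $v$ *small* if $\|v\|_*\lesssim m^{-1/2}$.

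### A.1 Truncating the Gradient

Backpropagation reads
$$B_L=a,\qquad B_{l-1}=W_l^\top(\sigma'(g_l)\odot B_l)/\sqrt m,$$
$$\nabla_{W_l}F_x=(\sigma'(g_l)\odot B_l)h_{l-1}^\top,\qquad\nabla_aF_x=\sigma(g_L).$$
Call $\theta$ *regular* for $x$ if $\|\theta\|_\circ<3\sqrt m$ and both $|F_x|/\sqrt m$ and all $\|B_l\|_\infty$ are less than $m^{3c}$.

**Lemma 1.** *The points that are not regular for $x$ have $\gamma$-measure at most $\exp(-m^{5c})$. With high probability, every $\theta$ with $\|\theta-\theta^0\|_\circ\le m^{2c}$ is regular for the first $N$ inputs. There is a $C^1$ field $U_x$, equal to $\nabla F_x$ at regular points, such that everywhere*
$$|U_x|\le C\sqrt m,\quad \|DU_x\|_{\rm op}\lesssim1,\quad \|DU_x\|_{\rm HS}\lesssim\sqrt m,\quad \|DU_x(\theta)-DU_x(\theta')\|_{\rm HS}\lesssim|\theta-\theta'|. \tag{4}$$

*Proof.* Condition on matrices $W_l$ of norm at most $3\sqrt m$. Then $F_x/\sqrt m$ and each coordinate of $B_l$ are linear in $a$, hence Gaussian, with bounded variance. This proves the first claim. It also shows that with high probability these quantities are at most $\log m$ at $\theta^0$.

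Within distance $m^{2c}$ of $\theta^0$, (3) bounds the change in $F_x/\sqrt m$ by $Cm^{2c}$. It also gives
$$|B_{l-1}-B^0_{l-1}|\le C|B_l-B_l^0|+Cm^{2c}(1+\|B_l^0\|_\infty).$$
The second claim follows.

Let $\operatorname{clip}$ be smooth and 1-Lipschitz, equal to the identity on $[-m^{3c},m^{3c}]$, bounded by $2m^{3c}$, and with bounded second derivative. Let $V_x$ be the field obtained by using $\sigma'(g_l)\odot\operatorname{clip}(B_l)$ throughout backpropagation. Then $|V_x|\le C\sqrt m$ on $\Omega_4$.

Call a smooth map $X$ on $\Omega_4$ *tame* if
$$|X|+\|DX\|_{\rm HS}\lesssim\sqrt m,\qquad |DX[z]|+\|D^2X[z,\cdot]\|_{\rm HS}\lesssim\|z\|_\circ .$$
The map $a$ and the constant map $\sqrt m\,x$ are tame. Three operations preserve tameness. In each case the bounds on the value and first derivative are immediate, so we check the second derivative.

- *Multiplying by $W_l/\sqrt m$ or its transpose.* Before division by $\sqrt m$, the three terms have Hilbert–Schmidt norms at most $\|z\|_\circ\|DX\|_{\rm HS}$, $\sqrt m\,|DX[z]|$ and $4\sqrt m\,\|D^2X[z,\cdot]\|_{\rm HS}$.
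- *Applying coordinatewise a function of one or two variables whose value at $0$ and first two derivatives are $\lesssim1$.* The terms not involving $D^2X$ have the form $\operatorname{diag}(v)DX$ with $|v|\lesssim\|z\|_\circ$. Their Hilbert–Schmidt norm is at most $|v|\,\|DX\|_{\rm op}$.
- *Forming $XY^\top/\sqrt m$.* The terms are bounded by $\|D^2X[z,\cdot]\|_{\rm HS}|Y|/\sqrt m$ and $\|DX\|_{\rm HS}|DY[z]|/\sqrt m$, and by the same expressions with $X,Y$ exchanged.

Hence $V_x$ is tame. Let $\zeta$ be a smooth function of $\operatorname{dist}(\theta,\Omega_3)^2/m$, equal to $1$ near $0$ and to $0$ beyond $1/2$. Since $\Omega_3$ is convex, $|\nabla\zeta|\le C/\sqrt m$ and $\nabla\zeta$ is $(C/m)$-Lipschitz. The product rule gives (4) for $U_x=\zeta V_x$. ∎

### A.2 An Early Step Is a Change of Initialization

**Lemma 2.** *In the IN case there are a small field $e_x$ and a map $\Phi$ that does not depend on $x$ such that $\theta^N=\Phi(\tilde\theta)$ with high probability, where*
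$$\tilde\theta=(\mathrm{Id}-\varepsilon U_x+e_x)^{-1}(\theta^0).$$

*Proof.* Let $\bar\lambda_i=(1-\lambda\eta)^i$. The rescaled iterates $\theta^i/\bar\lambda_i$ evolve by maps $\mathrm{Id}+v_i$, where
$$v_i(\theta)=-(\eta/\bar\lambda_i)\,\ell'\big(f_{\bar\lambda_{i-1}\theta}(x_i),y_i\big)\nabla F_{x_i}(\bar\lambda_{i-1}\theta).$$
Modify $v_i$ by replacing $\nabla F$ with $V$, replacing $f$ with $\operatorname{clip}(F/\sqrt m)/\sqrt m$, and multiplying by $\zeta(\theta)$. A step from a regular point has $\|\cdot\|_\circ$-length at most $C\sqrt J$, and $CN\sqrt J\le m^{2c}$. By Lemma 1, the modification leaves the trajectory unchanged with high probability.

Since $1-\bar\lambda_i\lesssim m^{-1/2}$, tameness shows that $V(\bar\lambda_{i-1}\theta)-V(\theta)$ has value and Hilbert–Schmidt derivative $\lesssim1$ on $\Omega_4$. The factor $-\ell'$ is within $\lesssim m^{-1/2}$ of $r_i=-\ell'(0,y_i)$, and its gradient is $\lesssim m^{-1/2}$. Thus $v_i-\eta r_iU_{x_i}$ is small. By (4) and the chain rule,
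$$\|v\|_*\lesssim1\quad\Longrightarrow\quad v_i\circ(\mathrm{Id}+v)-v_i\ \text{ is small}. \tag{5}$$

Any composition of at most $N$ of the maps $\mathrm{Id}+v_i$ is 2-Lipschitz. It therefore has the form $\mathrm{Id}+v$ with $\|v\|_*\lesssim1$ and $\|Dv\|_{\rm op}\lesssim m^{-1/2}$, and is a diffeomorphism. By (5), $v$ is the sum of the participating $v_i$ plus a small field.

Let $\mathrm{Id}+v^x$ be the composition of all $N$ maps, and let $\mathrm{Id}+v^0$ be the composition with map $t$ omitted. Then $v^x-v^0-\varepsilon U_x$ is small. The map $\Theta=(\mathrm{Id}+v^x)^{-1}\circ(\mathrm{Id}+v^0)$ satisfies
$$\Theta-\mathrm{Id}=v^0-v^x\circ\Theta .$$
Since $\Theta$ has bounded derivative, $\|\Theta-\mathrm{Id}\|_*\lesssim1$. Applying (5) again gives $\Theta=\mathrm{Id}-\varepsilon U_x+e_x$ with $e_x$ small. Take $\Phi=\bar\lambda_N(\mathrm{Id}+v^0)$. ∎

We fix the continuation's randomness. By Lemma 2, we may treat $s$ as a function of $\tilde\theta$ alone.

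### A.3 The Likelihood Factors over Neurons

Let $\vartheta=(W_1,\dots,W_{L-1})$ and $u_j=(a_j,w_j)$. Define
$$M=Dh\,Dh^\top,\qquad M'=D\mu\,Dh^\top,\qquad \mathcal L=\langle\theta,\nabla\rangle-\Delta .$$
When $L=1$, the quantities $M$, $M'$ and $\mathcal Lh$ vanish. For $\|\vartheta\|_\circ\le3\sqrt m$,
$$|h|,\ |\mu|,\ |\mathcal Lh|\le C,\qquad \|M\|_{\rm op},\ \|M'\|_{\rm op}\le C/m. \tag{6}$$
All of this follows from (3) except the bound on $\Delta h$. For that, $\Delta g_l=W_l\Delta h_{l-1}$ and each coordinate of $g_l$ has bounded gradient, so $|\Delta h_l|\le C|\Delta h_{l-1}|+C$.

Direct differentiation gives $\mathcal LF_x=\sum_jT_x(u_j)$, where for $u=(a,w)$ and $\xi=\langle w,h\rangle$,
$$T_x(u)=a\Big[\sigma(\xi)+\sigma'(\xi)\langle w,h+\mathcal Lh\rangle-\sigma''(\xi)\big(|h|^2+\langle w,Mw\rangle\big)\Big].$$
Put $\pi_x(u)=e^{\varepsilon T_x(u)}\mathbf 1\{|w|\le3\sqrt m\}$. By (6), $T_x\mathbf 1\{|w|\le3\sqrt m\}$ has bounded subexponential norm, and it is odd in $a$. For each fixed $n$, therefore,
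$$\mathbb E_u\pi_x\ge\tfrac12,\qquad \mathbb E_u\pi_x^n\le1+C_n\eta^2. \tag{7}$$

**Lemma 3.** *There are numbers $\bar Y_x\ge0$ such that the measure*
$$Q(dx,d\theta)=e^{-\bar Y_x}\,\mathbf 1\{\|\vartheta\|_\circ\le3\sqrt m\}\prod_j\pi_x(u_j)\;P(dx)\,\gamma(d\theta)$$
*has bounded mass, and $\Pr((x,\tilde\theta)\in E)\le CQ(E)+o(1)$ uniformly over events $E$.*

*Proof.* Write $\delta(v)=\langle\theta,v\rangle-\operatorname{tr}Dv$. If $\|Dv\|_{\rm op}\le1/2$ everywhere, a change of variables shows that $(\mathrm{Id}-v)^{-1}(\theta^0)$ has $\gamma$-density
$$\exp\big(\delta(v)-\tfrac12|v|^2+\log\det(I-Dv)+\operatorname{tr}Dv\big). \tag{8}$$
The last two terms sum to $-\frac12\operatorname{tr}[(Dv)^2]+O(\|Dv\|_{\rm op}\|Dv\|_{\rm HS}^2)$, and this sum is at most $\|Dv\|^2_{\rm HS}$ in absolute value. Since (8) integrates to one,
$$\mathbb E_\gamma e^{\delta(v)}\le e^{\|v\|_*^2}. \tag{9}$$

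Let $\Lambda_x$ be the density (8) for $v=\varepsilon U_x-e_x$. Applying (9) to $2v$ gives $\mathbb E_\gamma\Lambda_x^2\le e^{6\|v\|_*^2}$. By Cauchy–Schwarz, for some $C_1=C_1(L)$,
$$\Pr(\tilde\theta\in E\mid x)\le\exp(m^{C_1c})\,\gamma(E)^{1/2}. \tag{10}$$

Expanding (8) gives, uniformly in $\theta$,
$$\log\Lambda_x=\varepsilon\delta(U_x)-\delta(e_x)-Y_x+o(1),\qquad Y_x=\tfrac12\varepsilon^2\big(|U_x|^2+\operatorname{tr}[(DU_x)^2]\big).$$
Set $\bar Y_x=\mathbb E_\gamma Y_x$. Gaussian integration by parts gives $\bar Y_x=\frac12\varepsilon^2\mathbb E_\gamma\delta(U_x)^2\ge0$.

By (4), $Y_x$ has Lipschitz constant $\lesssim m^{-1/2}$. Apply Gaussian concentration to $Y_x$, and apply (9) to $\pm e_x/(2\|e_x\|_*)$. We find that $|Y_x-\bar Y_x|\le1$ and $|\delta(e_x)|\le1$ outside a set of $\gamma$-measure at most $\exp(-m^{1/3})$.

Let $\mathcal G_x$ be the set of regular points where both inequalities hold. Since $|\tilde\theta-\theta^0|\le C\sqrt J$, Lemma 1 and (10) show that $\tilde\theta\in\mathcal G_x$ with high probability. On $\mathcal G_x$ we have $\delta(U_x)=\mathcal LF_x$, so $\Lambda_x$ and the density of $Q$ agree up to a factor $e^3$. This proves the comparison, and bounds the mass of $Q$ on these sets by $e^3$.

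By (7), the density of $Q$ has second moment at most $e^{CJ}$. The remaining mass is thus at most $e^{CJ}\sup_x\gamma(\mathcal G_x^c)^{1/2}=o(1)$. ∎

The reference inputs are independent of $(x,\tilde\theta)$. From now on we include them as independent coordinates of $Q$.

### A.4 Rewriting the Score

Let a dot denote the derivative along $\nabla F_x$. Put
$$\Psi_j=\beta(a_j)\psi(p_j,\xi_j),\qquad \phi_j=\Psi_j-\varepsilon\dot\Psi_j-\varepsilon\,b(a_j)\chi(p_j),\qquad Z=\frac1m\sum_js_j\phi_j .$$

**Lemma 4.** *In the IN case, $\varepsilon(S-\rho)=Z(x,\tilde\theta)+o(\eta)$ with high probability.*

*Proof.* Consider $g_l$ for the candidate or a reference input. Under $\gamma$, given matrices of norm at most $3\sqrt m$, each coordinate of $\dot g_l$ is linear in $a$ with bounded variance. By (10), $\|\dot g_l(\tilde\theta)\|_\infty\lesssim1$ with high probability.

The displacement $z=\theta^0-\tilde\theta=-\varepsilon\nabla F_x(\tilde\theta)+e_x(\tilde\theta)$ thus satisfies $|z|\lesssim1$ and $\|Dg_l[z]\|_\infty\lesssim m^{-1/2}$. Let $E_l=g_l(\theta^0)-g_l(\tilde\theta)-Dg_l[z]$. Then $E_1=0$ and
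$$|E_{l+1}|\le C|E_l|+C\|Dg_l[z]\|_\infty|Dg_l[z]|+C|z|^2/\sqrt m,$$
so $|E_l|\lesssim m^{-1/2}$.

It follows that the vector $(a,p,\xi)$ at $\theta^0$ equals $(a,p,\xi)-\varepsilon(\dot a,\dot p,\dot\xi)$ at $\tilde\theta$, up to a Euclidean error $\lesssim m^{-1/2}$. With high probability its coordinates are at most $\log m$ at $\theta^0$. Since $\dot a_j=\sigma(\xi_j)$, each coordinate changes by $\lesssim m^{-1/2}$. Taylor's theorem now gives
$$\sum_j\big|\Psi_j(\theta^0)-\Psi_j(\tilde\theta)+\varepsilon\dot\Psi_j(\tilde\theta)\big|\lesssim1,$$
which is $o(m\eta)$. Finally, each $b(a_j)\chi(p_j)$ changes by $o(1)$. ∎

### A.5 Removing Two Neurons

By Lemmas 3 and 4 and Markov's inequality, the IN case follows from
$$\int Z^2\,dQ=o(\eta^2). \tag{11}$$

**Reduction to an inner product.** Fix $i\ne j$. Let $\theta_-$ consist of the references and all weights except $u_i,u_j$. Write the density of $Q$ as $\Pi_x(\theta_-)\pi_x(u_i)\pi_x(u_j)$. By (7) and Lemma 3, $\Pi_x$ has bounded mean, and each of its fixed moments is at most $e^{CJ}$. We may restrict to $\|\theta_-\|_\circ\le3\sqrt m$, since by Hölder's inequality the complement contributes at most $m^Ce^{CJ-\Omega(m)}$.

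We have
$$\dot\xi_j=a_j\sigma'(\xi_j)|h|^2+\sum_na_n\sigma'(\xi_n)\langle w_j,Mw_n\rangle .$$
The formula for $\dot p_j$ has $\langle h,\mu\rangle$ and $M'$ in place of $|h|^2$ and $M$. Put
$$A=|h|^2+\operatorname{tr}M,\qquad \omega=M\sum_{n\ne i,j}a_n\sigma'(\xi_n)w_n,$$
and define $A',\omega'$ in the same way for $\dot p_j$. All four are bounded by (6).

Since $\|M\|_{\rm HS}\le Cm^{-1/2}$, both $\langle w_j,Mw_j\rangle-\operatorname{tr}M$ and $\langle w_j,Mw_i\rangle$ are $O(m^{-1/2})$ in every fixed $L^n$ norm over $(u_i,u_j)$. The same holds for $M'$. So we replace
$$\dot\xi_j\ \text{ by }\ Aa_j\sigma'(\xi_j)+\langle w_j,\omega\rangle,\qquad \dot p_j\ \text{ by }\ A'a_j\sigma'(\xi_j)+\langle w_j,\omega'\rangle .$$
Given $\theta_-$, this turns $\phi_j$ into a function $\phi_x^\circ(u_j)$, with error $O(\eta m^{-1/2})$. The error is $o(\eta^2)$ because $J\to\infty$. The same estimates give $\int\phi_j^2\,dQ\le C$, so the diagonal terms of (11) contribute $O(1/m)=o(\eta^2)$.

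Let $G_x=\phi_x^\circ\pi_x$, which has bounded norm in the Gaussian $L^2$ space of one neuron. The factor $s_is_j$ is bounded by $1$ and *does not depend on $x$*. This is all we use about the continuation. Integrating over $x$ first, and then applying Cauchy–Schwarz in $(u_i,u_j)$, gives
$$\Big|\int s_is_j\phi_i\phi_j\,dQ\Big|\le\mathbb E_{\theta_-}\Big(\mathbb E_{x,x'\sim P}\,\Pi_x\Pi_{x'}\langle G_x,G_{x'}\rangle^2\Big)^{1/2}+o(\eta^2). \tag{12}$$

**Typical pairs.** Put $\kappa=m^{-\alpha}$. For a standard Gaussian $w$, let $p=\langle w,\mu\rangle$, and let $\xi,\xi'$ be its preactivations on $x,x'$. Define the *ideal law* of $(p,\xi,\xi')$ as follows: $p\sim\mathcal N(0,K_0)$, and given $p$, the variables $\xi,\xi'$ are independent $\mathcal N(p,\nu^2)$. Call $(x,x',\theta_-)$ *typical* if the covariance of $(p,\xi,\xi')$ is within $C\kappa$ of the ideal one.

We will use the Gaussian interpolation formula: when a covariance moves in a direction $\Sigma'$, the derivative of $\mathbb E\varphi$ is $\frac12\sum_{i,j}\Sigma'_{ij}\mathbb E\,\partial_i\partial_j\varphi$.

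Given one layer, an inner product of features in the next is an average of $m$ independent subexponential variables. By the formula, its mean is a locally Lipschitz function of the previous Gram matrix. Apply Definition 3.2 and Bernstein's inequality, layer by layer, to all pairs among $x$, $x'$ and the references. The probability of being atypical is at most $m^C(e^{-H}+e^{-\Omega(\sqrt m)})$.

By Cauchy–Schwarz and (2), atypical triples contribute at most $Ce^{CJ}\Pr(\text{atypical})^{1/4}=o(1/m)$ to (12). As $\Pi_x$ has bounded mean, it remains to prove
$$\langle G_x,G_{x'}\rangle=o(\eta^2)\quad\text{uniformly over typical triples.} \tag{13}$$

**Counting vanishing moments.** All functions below are smooth, with derivatives of polynomial growth. Say that $\varphi(p,\xi)$ has *order* $n\ge0$ if, for every $p$, it is orthogonal under $\mathcal N(p,\nu^2)$ to the polynomials in $\xi$ of degree less than $n$. Each of $\partial_\xi$ and $\partial_p$ lowers the order by at most one. For $\partial_\xi$ this is integration by parts. For $\partial_p$ it follows by differentiating the orthogonality relations.

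A *term* is a product of a function of $a$, a function of $(p,\xi)$ of order $n$, and $n'$ linear forms in $w$ with bounded coefficient vectors. Its *weight* is $n-n'$.

We claim that a term for $x$ and a term for $x'$ with total weight $\mathsf w>0$ have inner product $O(\kappa^{\mathsf w/2})$. First remove the linear forms by Gaussian integration by parts, which costs at most one derivative each. Then Taylor expand in the covariance around the ideal law. The coefficient of degree $i$ costs $2i$ further derivatives. If $2i<\mathsf w$, one of the two functions still has positive order. That coefficient then vanishes, because $\xi$ and $\xi'$ are independent given $p$. Taylor's remainder bound proves the claim.

Now expand $\pi_x$ to second order, again replacing $\langle w,Mw\rangle$ by $\operatorname{tr}M$. In $L^2$,
$$G_x=\beta\psi+\varepsilon R_1+\varepsilon^2R_2+O(\eta^3+\eta m^{-1/2}).$$
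The term $\beta\psi$ has weight $k$. Each term of $R_2$ contains at most two linear forms, so it has weight at least $-2$. Using $b=a\beta-\beta'$,
$$\begin{aligned}R_1={}&b\,(\psi\sigma-\chi)+a\beta\big[\psi\sigma'\langle w,h+\mathcal Lh\rangle-A\psi\sigma''\big]\\&-\beta\,\partial_\xi\psi\,\big[Aa\sigma'+\langle w,\omega\rangle\big]-\beta\,\partial_p\psi\,\big[A'a\sigma'+\langle w,\omega'\rangle\big].\end{aligned}$$
By the construction of $\psi$, every term of $R_1$ has weight at least $1$:

- $\psi\sigma-\chi$ and $\psi\sigma''$ have order $1$, and $\psi\sigma'$ has order $2$.
- $\sigma'\partial_\xi\psi=\partial_\xi(\psi\sigma')-\psi\sigma''$ and $\sigma'\partial_p\psi=\partial_p(\psi\sigma')$ have order $1$.
- $\partial_\xi\psi$ and $\partial_p\psi$ have order $k-1$.

The claim therefore gives
$$\langle G_x,G_{x'}\rangle=O(\kappa^{(k-2)/2})+O(\eta^2\kappa)+o(\eta^2).$$
Since $\kappa^{(k-2)/2}\le1/m=o(\eta^2)$, this proves (13), and with it the IN case.

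**The OUT case.** Now $s$ is a function of $\theta^0$, which is independent of $x$. Repeat this subsection with $0$ in place of $\varepsilon$ and $\bar Y_x$. Then $Q$ is the true law restricted to an event of high probability, and $Z=\eta rS$. Equation (11) gives $S\to0$. ∎

## B Proofs of the Remaining Results

### B.1 Proposition 1

Suppose $J\to0$. Output $s_j=\operatorname{sign}(a_j^N+G_j)$ with fresh standard Gaussians $G_j$. The proof of Lemma 2 uses only $J,N\le m^c$. It shows that with high probability the IN and OUT values of $\theta^N$ differ by $O(\sqrt J)+o(1)$. Given $\theta^0$ and all examples, the two laws of $s$ are then $o(1)$ apart in total variation. Since $|a^N-a^0|\le m^{2c}$, the law of large numbers shows that the overlap tends to a positive constant.

Suppose $\log m\ll H\ll J$. Take $L=N=1$, $d=m$, $\lambda=0$, $\sigma=\tanh$, and a loss that is linear near $0$. Let $P$ be uniform on $\lceil e^H\rceil$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Random vectors have this property. Let the OUT example be one of them, with label $y$.

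With high probability, the step on $x$ is $\theta^1=\theta^0+\varepsilon\nabla F_x(\theta^0)$. For this update, $\sum_ja_j^1\langle w_j^1,x'\rangle$ is a sum of independent subexponential variables with total mean $2m\varepsilon\langle x,x'\rangle\mathbb E\sigma'(G)$. By Bernstein's inequality, comparing these sums over the support identifies the training input, except with probability $e^{H-\Omega(J)}$.

The update is injective on the set of neurons with $|a|\le\log m$, where it is the identity plus a contraction. So in both cases the continuation recovers $\theta^0$ with high probability. It outputs $\operatorname{sign}(a^0)$, which has constant overlap and does not depend on the example. ∎

### B.2 Corollary 1

Given a constant $a_*>0$, choose a smooth odd function $b$ that is nonnegative on $[0,\infty)$, supported in $a_*\le|a|\le a_*+1$, and has $\mathbb E|b(G)|=1$. Then
$$\beta(a)=e^{a^2/2}\int_a^\infty b(u)e^{-u^2/2}\,du \tag{14}$$
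is smooth, has compact support, and satisfies $a\beta-\beta'=b$.

Let $\sum_{i\le T}\eta_i\le B$ and $\bar\lambda_T=\prod_{i\le T}(1-\lambda\eta_i)$. Then $\bar\lambda_T\ge e^{-2\lambda B}$ and $|a_j^T-\bar\lambda_Ta_j^0|\le B$. With $a_*>Be^{2\lambda B}$, every neuron with $b(a_j^0)\ne0$ keeps its sign. Since $|\mu|\le1$, we have $\Pr(|p_j|\le2)>0.95$. The law of large numbers gives $\rho\ge1/2$ with high probability, and Theorem 1 applies. ∎

### B.3 Theorem 2

Since tanh is odd, we may replace each example by $z_i=y_ix_i$ with label $1$. Let $r_i=1/(1+\exp f_{\theta^{i-1}}(z_i))\in(0,1)$. Each neuron follows
$$a^i=(1-\lambda\eta_i)a^{i-1}+\eta_ir_i\,\sigma(\langle w^{i-1},z_i\rangle),$$
$$w^i=(1-\lambda\eta_i)w^{i-1}+\eta_ir_i\,a^{i-1}\sigma'(\langle w^{i-1},z_i\rangle)z_i .$$
Define the constants
$$\tau_0=\tanh(\tau/2),\qquad R=1+4/\tau_0,\qquad r_*=1/(1+e^{R+1}),\qquad \lambda_0=r_*/(2R).$$

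**The residuals keep pace with weight decay.** Let $A_0=0$ and $A_i=(1-\lambda\eta_i)A_{i-1}+\eta_ir_i$. With high probability $\frac1m\sum_j|a_j^0|\le1$, and then $|f_{\theta^i}|\le1+A_i$ for all $i$.

If $A_{i-1}\le R$, then $r_i\ge r_*$, so $A_i\ge A_{i-1}+\eta_ir_*/2$. If $A_{i-1}>R$, then $A_i\ge R-1$. Hence $A_i\ge R-1$ whenever $\sum_{n\le i}\eta_n\ge2R/r_*$.

Choose a constant $B\ge2R/r_*$ with $e^{-\lambda B}/\lambda\le0.1$. Let $i_0$ be the first step at which $\sum_{n\le i}\eta_n\ge B$. As in B.2, there is a constant $a_*$ such that $a^0\ge a_*$ implies $a^i\ge B+2$ for all $i\le i_0$. Note that $A_{i_0}\le B+1$.

**Large neurons keep their signs.** Put $n_i=\bar\lambda_{i-1}\langle w^0,z_i\rangle$. Call a neuron *quiet* if $\sum_{i>i_0}\eta_i|n_i|\le1$. By telescoping,
$$\sum_{i>i_0}\eta_i\bar\lambda_{i-1}\le\bar\lambda_{i_0}/\lambda\le0.1 .$$
By Markov's inequality, given the data, each neuron is quiet with probability at least $0.9$.

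We show by induction that a quiet neuron with $a^0\ge a_*$ has $a^i\ge1$ for all $i$. Suppose this holds before step $i>i_0$. Then $w^{i-1}-\bar\lambda_{i-1}w^0$ is a nonnegative combination of earlier inputs. Let $V_{i-1}$ be the sum of its coefficients. Orthogonal separability gives
$$\langle w^{i-1},z_i\rangle-n_i\in[\tau V_{i-1},V_{i-1}].$$
Both $\sigma$ and $\sigma'$ are 1-Lipschitz, and $\sigma'>0$. There are two cases.

- If $V_{i-1}\ge1/2$, then beyond its decay, $a$ gains at least $\eta_ir_i(\tau_0-|n_i|)$. Also $\min(V_i,1)\ge(1-\lambda\eta_i)\min(V_{i-1},1)$.
- If $V_{i-1}<1/2$, then beyond its decay, $a$ loses at most $\eta_i|n_i|$. Since $a^{i-1}\ge1$ and $\eta_i\le1/2$, the quantity $\min(V,1)$ gains at least $\eta_ir_i(\sigma'(1/2)-|n_i|)$ beyond its decay. Here $\sigma'(1/2)>\tau_0$.

In both cases, $Y_i=a^i+\min(V_i,1)-\tau_0A_i$ satisfies
$$Y_i\ge(1-\lambda\eta_i)Y_{i-1}-2\eta_i|n_i| .$$
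Since $Y_{i_0}\ge0$ and the neuron is quiet, $Y_i\ge-2$. Thus $a^i\ge\tau_0(R-1)-3=1$, which completes the induction. By symmetry, a quiet neuron with $a^0\le-a_*$ has $a^i\le-1$ for all $i$.

**The overlap.** Use the weight (14). Let $I_j$ indicate that neuron $j$ is quiet and $|p_j|\le2$. For all $T$ at once,
$$\rho\ge\frac1m\sum_j|b(a_j^0)|\,(2I_j-1).$$
Given the data and references, the summands are independent and identically distributed. Moreover $I_j$ is independent of $a_j^0$, and $\mathbb EI_j\ge0.85$. The right side is therefore at least $0.7-o(1)$ with high probability.

Finally, condition on the label $y_t$ and on the other early examples. Regard the later examples as the continuation's randomness. Theorem 1 gives the error bound uniformly in $t$ and $T$. ∎

### B.4 Theorem 3

With high probability, the release noise changes no output weight by as much as $1$. The neurons used in B.3 have $|a_j^T|\ge1$, so the overlap bound and the attack are unaffected.

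Now fix $m$ and condition on $\theta^0$. Since $A_i\le1/\lambda$, we have $\|a^i\|_\infty\le2/\lambda$ after a deterministic number of steps. Let $X_i$ be the restriction of the first-layer matrix to $e_1^\perp$. Its update has the form
$$X_i=(1-\lambda\eta_i)X_{i-1}+\eta_i\,\Gamma_i(X_{i-1}v_i)\,v_i^\top .$$
Here $\Gamma_i$ is determined by $\theta^{i-1}$. Its $j$-th coordinate is $\sqrt{1-q}\;r_i\,a_j\sigma'(\langle w_j,z_i\rangle)$, viewed as a function of $X_{i-1}v_i$. This map is bounded by $2\sqrt m/\lambda$, and its Lipschitz constant is at most $\|a\|_\infty+|a|^2/m\le6/\lambda^2$.

Since $v_i$ is centered with covariance $I/(d-1)$,
$$\mathbb E\langle\Gamma_i(Xv_i),Xv_i\rangle=\mathbb E\langle\Gamma_i(Xv_i)-\Gamma_i(0),Xv_i\rangle\le\frac{6\|X\|_{\rm HS}^2}{\lambda^2(d-1)} .$$
Using $d-1\ge24/\lambda^3$, we obtain
$$\mathbb E\|X_i\|_{\rm HS}^2\le(1-\lambda\eta_i)\,\mathbb E\|X_{i-1}\|_{\rm HS}^2+4m\eta_i^2/\lambda^2 .$$
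As $\eta_i\to0$ and $\sum_i\eta_i=\infty$, it follows that $X_T\to0$ in probability.

The loss depends on an example only through $X_Tv$, with eventually bounded Lipschitz constant. This proves claim 1.

For claim 2, setting $X_T=0$ changes the joint law of the noisy release and the candidate by $o(1)$ in total variation. The remaining weights $(a^T,W_1^Te_1)$, taken at step $T$, do not change when the same rotation of $e_1^\perp$ is applied to the initialization and to all inputs. Given the label, they are therefore independent of $v_t$ for any single $t$.

For claim 3, replacing the last example changes $\theta^T$ by $O(\eta_T\sqrt m/\lambda)$. This tends to zero, so the two noisy releases converge in total variation. ∎
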